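# A Short Proof of Doubly Strong Robustness in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagumo & Fujisawa (2024) bound the latent bias of Weighted DRE when both the reference and target distributions are heavily contaminated. We give a short proof of their theorem. Keeping the normalizing term as an unknown makes the estimating equation linear in the two distributions. Subtracting the clean equation from the contaminated one then gives an exact identity, and the bound follows from $e^y\ge 1+y$. The proof uses no Hessian matrix, Taylor expansion, or perturbation lemma, and its constants are explicit and independent of the contamination ratios. We also prove the companion theorem for γ-DRE by a short classical argument.

## 1. Introduction

Density ratio estimation (DRE) compares a reference density $p$ with a target density $q$ by fitting a model to $p/q$ (Sugiyama et al., 2012). It underlies methods for covariate shift (Shimodaira, 2000) and change detection (Liu et al., 2013). A few outliers can dominate the fit, and Trimmed DRE (Liu et al., 2017) guards against those in the reference data.

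Nagumo & Fujisawa (2024) handle outliers in both datasets by means of a weight function. Their main result, Theorem 3.3, bounds the latent bias of Weighted DRE by $O(\varepsilon_r\nu)$. Here $\varepsilon_r$ depends only on the contamination ratios, and $\nu$ measures how much of the outliers survives the weighting. The ratios need not be small, a property they call doubly strong robustness. Their Theorem 3.5 is the analogue for γ-DRE.

Their proof first eliminates the normalizing term, which makes the objective nonlinear in the distributions. It then compares the clean and contaminated objectives, and their Hessian matrices, over the whole parameter set.

We put the normalizing term back. The outliers then enter the estimating equation through one vector, evaluated at the clean parameter, and a scalar inequality bounds the bias by the length of that vector.

Section 2 fixes the model and the objectives. Section 3 states the two theorems, under their original numbers, and compares the proofs with earlier work. Section 4 concludes, and Appendix A contains the complete proofs.

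## 2. Density Ratio Estimation

### 2.1. Density Ratio Function

Let $h:\mathbb R^d\to\mathbb R^k$ be a feature map and $\Theta\subset\mathbb R^k$ a compact convex set. The model for $r=p/q$ is
$$
Cr_\theta(x)=C\exp(\theta^Th(x)),\qquad C>0,\quad\theta\in\Theta .
$$
It need not contain the true ratio. We write $\phi=(1,h^T)^T$, so that $\|\phi\|\ge1$ in the Euclidean norm. The symbols $x$ and $dx$ are omitted from integrals.

### 2.2. Discrepancy Measure

Fix a weight function $w\ge0$. After minimization over $C$, and up to a term free of $\theta$, the weighted Unnormalized Kullback-Leibler divergence is
$$
D_{\rm UKL}(r,r_\theta;w)=-\int\theta^Th\,wp+\Big(\int wp\Big)\log\int r_\theta\,wq. \tag{1}
$$
For $\gamma>0$, the weighted γ-cross entropy is
$$
d_\gamma(r,r_\theta;wq)=-\frac1\gamma\log\int r_\theta^{\gamma}\,wp+\frac1{1+\gamma}\log\int r_\theta^{1+\gamma}\,wq. \tag{2}
$$

Beyond elementary calculus, we use one standard fact. If $\int e^{\theta^Th}d\mu$ is finite on an open set of $\theta$, then it is smooth there, and differentiation under the integral sign is valid and gives absolutely convergent integrals (Brown, 1986, Theorem 2.2).

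## 3. Robust Density Ratio Estimation

The clean densities $p^*,q^*$ are observed through the mixtures
$$
p^\dagger=(1-\varepsilon_p)p^*+\varepsilon_p\delta_p,\qquad q^\dagger=(1-\varepsilon_q)q^*+\varepsilon_q\delta_q,
$$
where $\varepsilon_p,\varepsilon_q\in[0,1)$. The outlier distributions $\delta_p,\delta_q$ may have atoms. Put $r^*=p^*/q^*$, $r^\dagger=p^\dagger/q^\dagger$, and
$$
s=\frac{\varepsilon_p}{1-\varepsilon_p},\qquad t=\frac{\varepsilon_q}{1-\varepsilon_q}.
$$

As in Nagumo & Fujisawa (2024), the clean objective under discussion is understood to be well defined on $\Theta$: its integrals are finite, and $wp^*$ and $wq^*$ have positive mass. They take it to be $C^2$ on $\Theta$, and we need only continuity. Below, "const" denotes a term free of $\theta$. The constants in $O(\cdot)$ depend only on $p^*,q^*,w,h,\Theta$ and $\gamma$.

### 3.1. Weighted DRE

#### 3.1.1. Formulation

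Weighted DRE minimizes (1). Write
$$
L^*(\theta)=D_{\rm UKL}(r^*,r_\theta;w),\qquad L^\dagger(\theta)=D_{\rm UKL}(r^\dagger,r_\theta;w),
$$
and let $\theta^*$ and $\theta^\dagger$ minimize these functions over $\Theta$. The latent bias is $\theta^\dagger-\theta^*$.

#### 3.1.2. Doubly Strong Robustness

**Assumption 3.1.** Let $\nu$ be the supremum over $\theta\in\Theta$ of the absolute values of all entries of
$$
\nu_1=\int w\delta_p,\qquad \nu_2=\int\theta^Th\,w\delta_p,
$$
$$
\nu_3=\int r_\theta\,w\delta_q,\qquad \nu_4=\int h\,r_\theta\,w\delta_q,\qquad \nu_5=\int hh^Tr_\theta\,w\delta_q .
$$
We require $\nu\le1$.

The original assumption asks for $\nu$ to be sufficiently small, so it implies this one.

**Example 3.2.** Take $p^*=q^*=N(0,1)$, $h(x)=x$, $w(x)=e^{-x^2/2}$, and $\Theta=[-1,1]$. Let $\delta_p$ and $\delta_q$ be point masses at $z$ and $2z$. For large $z$, Assumption 3.1 holds with $\nu=ze^{-z^2/2}$.

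**Theorem 3.3** (Nagumo & Fujisawa, 2024). *Let $\varepsilon_r=\max\{s,\,-s\log(1-\varepsilon_q),\,t\}$. If Assumption 3.1 holds, then uniformly on $\Theta$,*
$$
L^\dagger(\theta)=(1-\varepsilon_p)\{L^*(\theta)+\mathrm{const}+O(\varepsilon_r\nu)\}.
$$
*If also the minimizers $\theta^*$ and $\theta^\dagger$ are unique and interior to $\Theta$, then*
$$
\theta^\dagger-\theta^*=O(\varepsilon_r\nu).
$$

Appendix A.1 proves the bias bound in a sharper form. Let $\bar r=C^*r_{\theta^*}$, with $C^*=\int wp^*/\int r_{\theta^*}wq^*$, be the ratio fitted to the clean densities. Define
$$
\xi=s\int\phi\,w\delta_p-t\int\phi\,\bar r\,w\delta_q,\qquad
\lambda=\min_{\|v\|=1}\int\frac{(v^T\phi)^2}{\|\phi\|}\,\bar r\,wq^*. \tag{3}
$$
Then $\lambda>0$ and
$$
\lambda\,\frac{\|\theta^\dagger-\theta^*\|}{1+\|\theta^\dagger-\theta^*\|}\le\|\xi\|. \tag{4}
$$
Thus the outliers matter only through their weighted masses and first moments at $\theta^*$. Inequality (4) needs no smallness condition, and $\nu_5$ is never used.

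The order $\varepsilon_r\nu$ is attained. In Example 3.2, $\int r_\theta wq^*=2^{-1/2}e^{\theta^2/4}$ and $\theta^*=0$. For $\varepsilon_q=0$, fixed $\varepsilon_p>0$, and $z\to\infty$,
$$
\theta^\dagger=\frac{2s\nu}{2^{-1/2}+s\nu_1}\sim2\sqrt2\,\varepsilon_r\nu .
$$

### 3.2. γ-DRE

#### 3.2.1. Formulation

γ-DRE minimizes (2). Write
$$
F^*(\theta)=d_\gamma(r^*,r_\theta;wq^*),\qquad F^\dagger(\theta)=d_\gamma(r^\dagger,r_\theta;wq^\dagger),
$$
and let $\theta_\gamma^*$ and $\theta_\gamma^\dagger$ minimize these functions over $\Theta$.

#### 3.2.2. Doubly Strong Robustness

**Assumption 3.4.** Let $\nu_1',\nu_3',\nu_5'$ be the integrals of $1,h,hh^T$ against $r_\theta^\gamma w\delta_p$. Let $\nu_2',\nu_4',\nu_6'$ be their integrals against $r_\theta^{1+\gamma}w\delta_q$. Let $\nu'$ be the supremum over $\Theta$ of the absolute values of all entries of these six quantities. We require $\nu'<\infty$.

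**Theorem 3.5** (Nagumo & Fujisawa, 2024). *Let $\varepsilon_r'=\max\{s,t\}$. If Assumption 3.4 holds, then uniformly on $\Theta$,*
$$
F^\dagger(\theta)=F^*(\theta)+\mathrm{const}+O(\varepsilon_r'\nu').
$$
*If also the minimizers $\theta_\gamma^*$ and $\theta_\gamma^\dagger$ are unique and interior to $\Theta$, and $\nabla^2F^*(\theta_\gamma^*)$ is positive definite, then*
$$
\theta_\gamma^\dagger-\theta_\gamma^*=O(\varepsilon_r'\nu').
$$

The objective (2) may be nonconvex, so its estimating equation need not identify the minimizer. The proof in Appendix A.2 therefore compares objective values. It follows the classical quadratic growth argument (Bonnans & Shapiro, 2000, Proposition 4.32), which we write out in full and do not claim as new.

### 3.3. Related Works

Nagumo & Fujisawa (2024), following the outline of Fujisawa & Eguchi (2008), obtain the expansions of the objectives by substituting the mixtures. We do the same and keep track of the remainders. The proofs differ in the bias bounds, which they derive from their Lemma D.1. That route needs both Hessian matrices, their uniform closeness, a common lower bound on their eigenvalues, and two Taylor expansions. As printed, the proof of the lemma ends by bounding the *squared* distance between the minimizers by $O(\nu)$, which gives a bias of $O(\sqrt\nu)$. The stated rate is correct, but reaching it this way takes a further estimate on the gradients.

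Nagumo & Fujisawa (2025) give such an estimate in a finite-sample analysis of Weighted DRE. They compare the first three derivatives of the two objectives, under a correctly specified model and boundedness conditions. They also treat sampling error and sparsity, which we do not.

The shortest existing route to Theorem 3.3 that we know combines a gradient estimate with strong convexity or quadratic growth. It has three steps:

1. Identify the Hessian matrix of $L^*$ as a multiple of a covariance matrix.
2. Use compactness to turn its positivity into a bound valid throughout $\Theta$.
3. Differentiate the nonlinear remainder and bound the result uniformly.

Our proof replaces the first two steps by a pointwise inequality and the third by an exact subtraction. Both routes must rule out degenerate features, which here is the check that $\lambda>0$.

The ingredients have precedents. Moment matching is classical for exponential families (Brown, 1986) and for DRE (Sugiyama et al., 2012). Barron & Sheu (1991) bound differences of natural parameters by differences of moments, for bounded features. Pairing the difference of two equations with the difference of their solutions is the usual monotonicity method. The lower bound $\|u\|^2/(1+\|u\|)$ is familiar from self-concordant functions (Nesterov, 2004, Section 4.1), whose theory Bach (2010) adapted to logistic regression. Here the bound comes directly from the integrand, so neither bounded features nor third derivatives are needed.

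## 4. Conclusions

The bias bound for Weighted DRE follows from one exact identity and one inequality for the exponential function. The argument gives explicit constants, allows a misspecified model, and is uniform over all contamination ratios in $[0,1)$. For both Weighted DRE and γ-DRE, the second-moment conditions on the outliers can be dropped.

## A. Proof of Doubly Strong Robustness

### A.1. Proof of Theorem 3.3

**The expansion.** Put $a=\int wp^*$, $Z=\int r_\theta wq^*$, and $Z^\dagger=(1-\varepsilon_q)Z+\varepsilon_q\nu_3$. Substituting the mixtures into (1) gives
$$
\frac{L^\dagger}{1-\varepsilon_p}-L^*-a\log(1-\varepsilon_q)=-s\nu_2+s\nu_1\log Z^\dagger+a\log\Big(1+\frac{t\nu_3}{Z}\Big).
$$
Since $(1-\varepsilon_q)Z\le Z^\dagger\le\max\{Z,1\}$, we have $|\log Z^\dagger|\le|\log Z|-\log(1-\varepsilon_q)$. The right side is therefore at most $(2+|\log Z|+a/Z)\,\varepsilon_r\nu$ in absolute value. As $\log Z$ is continuous on $\Theta$, the first claim follows.

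**The identity.** At an interior minimizer $\theta$ of (1), put $C=\int wp/\int r_\theta wq$. Then
$$
\int\phi\,Cr_\theta\,wq=\int\phi\,wp .
$$
Indeed, the first coordinate is the definition of $C$, and the others say that the gradient of (1) vanishes.

Apply this to the clean pair and to the contaminated pair. In the second case, divide by $1-\varepsilon_p$ and absorb $(1-\varepsilon_q)/(1-\varepsilon_p)$ into $C$. The resulting multiple of $r_{\theta^\dagger}$ has the form $\bar re^{g}$, where $g=u^T\phi$ and $u=(u_0,\theta^\dagger-\theta^*)$ for some real $u_0$. Thus
$$
\int\phi\,\bar r\,wq^*=\int\phi\,wp^*,\qquad
\int\phi\,\bar re^{g}\,w(q^*+t\delta_q)=\int\phi\,w(p^*+s\delta_p). \tag{5}
$$
Subtracting, and using the definition of $\xi$ in (3), we obtain
$$
\int\phi\,(e^g-1)\,\bar r\,w(q^*+t\delta_q)=\xi. \tag{6}
$$

**The inequality.** Every real $y$ satisfies $y(e^y-1)\ge y^2/(1+|y|)$. This follows from $e^y\ge1+y$ when $y\ge0$, and from $e^y\le1/(1+|y|)$ when $y<0$. Moreover, $1+|g|\le(1+\|u\|)\|\phi\|$. Take the inner product of (6) with $u$ and discard the nonnegative integral against $t\delta_q$:
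$$
\|u\|\,\|\xi\|\ \ge\ \int g(e^g-1)\,\bar r\,wq^*\ \ge\ \frac1{1+\|u\|}\int\frac{(u^T\phi)^2}{\|\phi\|}\,\bar r\,wq^*\ \ge\ \frac{\lambda\|u\|^2}{1+\|u\|}.
$$
Since $\|\theta^\dagger-\theta^*\|\le\|u\|$ and $y/(1+y)$ is increasing for $y\ge0$, this proves (4).

**The constants.** If $\lambda=0$, some unit vector $v=(v_0,v_1)$ satisfies $v_1^Th=-v_0$ almost everywhere for $wq^*$. In particular $v_1\ne0$. For small $\tau$, (1) and (5) give
$$
L^*(\theta^*+\tau v_1)-L^*(\theta^*)=-\tau\int v^T\phi\,wp^*=-\tau\int v^T\phi\,\bar r\,wq^*=0 .
$$
This contradicts the uniqueness of $\theta^*$, so $\lambda>0$.

Finally, $\xi=s(\nu_1,b)-tC^*(\nu_3(\theta^*),\nu_4(\theta^*))$, where $b=\int h\,w\delta_p$. Choose $\rho>0$ such that $\theta^*\pm\rho e_j\in\Theta$ for every coordinate vector $e_j$. Then
$$
2\rho|b_j|=|\nu_2(\theta^*+\rho e_j)-\nu_2(\theta^*-\rho e_j)|\le2\nu .
$$
So each entry of $\xi$ is at most $(1+\rho^{-1}+C^*)\,\varepsilon_r\nu$ in absolute value. Bounding the denominator in (4) by $1+\operatorname{diam}\Theta$ yields
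$$
\|\theta^\dagger-\theta^*\|\le\frac{\sqrt{k+1}\,(1+\operatorname{diam}\Theta)(1+\rho^{-1}+C^*)}{\lambda}\,\varepsilon_r\nu .\qquad\square
$$

### A.2. Proof of Theorem 3.5

Put $\eta=\varepsilon_r'\nu'$, $A=\int r_\theta^\gamma wp^*$, and $B=\int r_\theta^{1+\gamma}wq^*$. The positive functions $A$ and $B$ are lower semicontinuous by Fatou's lemma, so they have positive minima on $\Theta$. Substituting the mixtures into (2) gives $F^\dagger=F^*+\mathrm{const}+R$, where
$$
R=-\frac1\gamma\log\Big(1+\frac{s\nu_1'}{A}\Big)+\frac1{1+\gamma}\log\Big(1+\frac{t\nu_2'}{B}\Big).
$$
Since $\log(1+y)$ is 1-Lipschitz for $y\ge0$, we have $\sup_\Theta|R|=O(\eta)$. This is the first claim.

Fix a closed ball centered at $\theta_\gamma^*$ in the interior of $\Theta$. On this ball $A$ and $B$ are smooth, $\nabla\nu_1'=\gamma\nu_3'$, and $\nabla\nu_2'=(1+\gamma)\nu_4'$. Hence $s\nu_1'/A$ and $t\nu_2'/B$, and therefore $R$, have gradients $O(\eta)$ there. Using this inside the ball and $\sup_\Theta|R|=O(\eta)$ outside it, we find $K$, independent of the contamination, such that
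$$
|R(\theta)-R(\theta_\gamma^*)|\le K\eta\,\|\theta-\theta_\gamma^*\|\qquad(\theta\in\Theta).
$$

The quotient $\{F^*(\theta)-F^*(\theta_\gamma^*)\}/\|\theta-\theta_\gamma^*\|^2$ is continuous on $\Theta\setminus\{\theta_\gamma^*\}$, and it is positive there by uniqueness. Its lower limit at $\theta_\gamma^*$ is positive, because the gradient vanishes and the Hessian matrix is positive definite at that point. By compactness, the quotient is bounded below by some $c>0$.

Since $F^\dagger(\theta_\gamma^\dagger)\le F^\dagger(\theta_\gamma^*)$,
$$
c\,\|\theta_\gamma^\dagger-\theta_\gamma^*\|^2\le F^*(\theta_\gamma^\dagger)-F^*(\theta_\gamma^*)\le R(\theta_\gamma^*)-R(\theta_\gamma^\dagger)\le K\eta\,\|\theta_\gamma^\dagger-\theta_\gamma^*\|.
$$
Therefore $\|\theta_\gamma^\dagger-\theta_\gamma^*\|\le(K/c)\,\varepsilon_r'\nu'$. $\square$
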